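# Hierarchical Self-Attention Is NC¹-Complete: The Sequential Cost of Optimally Approximating Softmax

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical self-attention (HSA), introduced by Amizadeh, Abdali, Li and Koishida, replaces the Softmax attention matrix by the closest block-constrained matrix in KL-divergence. It needs far less arithmetic than Softmax attention, but it is computed one level of the hierarchy at a time. We ask whether this sequential pass can be avoided, and show that it cannot. A single HSA head with a constant query, one-bit keys and values, no position embedding and inverse temperature $N^{\epsilon}$ evaluates Boolean formulas. More generally, HSA is $\mathsf{NC}^1$-complete on every family of hierarchies with bounded branching and logarithmic depth, whereas Softmax attention lies in $\mathsf{TC}^0$. Without any complexity assumption, we prove that networks based on subtree pooling at width $\omega$ need $\Theta(\log N/\log\omega)$ rounds to compute one head. The hardness also gives expressive power. Constant-depth HSA transformers recognize exactly the languages in $\mathsf{NC}^1$, and they recognize every regular language with $N^{1+\delta}$ operations. Thus, unless $\mathsf{TC}^0=\mathsf{NC}^1$, the approximation is strictly more expressive than the mechanism it approximates.

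## 1 Introduction

Transformers owe much of their success to parallelism: all the weights of a Softmax attention layer can be computed at once. This has two well-known costs. The arithmetic is quadratic in the number $N$ of tokens, and a fixed number of layers can only compute functions in the circuit class $\mathsf{TC}^0$ [7, 14]. That class is believed to exclude formula evaluation and the simulation of general finite automata.

Hierarchical self-attention [2] addresses the first cost. Given a tree over the tokens, it ties together all attention weights between two sibling subtrees and selects the matrix of this form that is closest to Softmax attention. A dynamic program finds the optimum, in linear time when the branching is bounded. Unlike in other hierarchical mechanisms [10, 19], the weights depend on an *energy* that is defined recursively along the tree.

This recursion makes the computation sequential: the GPU implementation in [2, Appendix E.4] takes one step for each level. Many recursions that look sequential, such as prefix sums, collapse to a constant number of parallel steps. We therefore ask:

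> *Is the closest hierarchical approximation of Softmax attention as parallelizable as Softmax attention itself?*

The answer is negative, and it determines what HSA can compute.

- We show that one HSA head evaluates Boolean formulas, even when all queries are equal and each key is a single bit. HSA is $\mathsf{NC}^1$-complete on every balanced family of hierarchies.
- We trace the hardness to the optimality of HSA. Even very loose optimizers of its objective are hard, while the optimizer for the opposite direction of the KL-divergence is in $\mathsf{TC}^0$.
- We prove a tight, unconditional tradeoff between width and rounds for computing HSA by subtree pooling.
- We show that constant-depth HSA transformers recognize exactly $\mathsf{NC}^1$, and that they track the state of any finite automaton at nearly linear cost.

Earlier ways for parallel sequence models to exceed $\mathsf{TC}^0$ use a growing number of layers or non-commuting matrix products. HSA uses neither. Appendix B discusses the related work.

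## 2 Representing Hierarchical Attention

A *hierarchy* is a rooted tree whose $N$ leaves are the tokens and whose internal nodes have at least two children. We identify a node $A$ with its set of leaves. We write $chd(A)$, $sib(A)$ and $pa(A)$ for its children, siblings and parent, $R$ for the root, and $D$ for the depth. A bar denotes a mean, as in $\bar k_A=|A|^{-1}\sum_{j\in A}k_j$.

A family of hierarchies, one for each $N$, is *balanced* if it has bounded branching and $D=O(\log N)$. The *binary hierarchy* is the complete binary tree; for it, lengths are rounded up to a power of two.

Let $\mathcal B$ be the set of stochastic matrices with zero diagonal that are constant on $A\times B$ for all siblings $A,B$. The rows of such a matrix indexed by $A$ agree outside $A$, so they keep the same mass inside $A$. Hence $\mathcal B$ consists exactly of the matrices

$$\theta_{ij}=\frac{\pi_{AB}}{|B|}\prod_{A\subsetneq P\neq R}\mu(P)\qquad(i\in A,\ j\in B,\ B\in sib(A)),\tag{1}$$

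where $\big(\mu(A),(\pi_{AB})_{B\in sib(A)}\big)$ is a probability vector for each $A\neq R$, and $\mu=0$ at the leaves.

**Definition 2.1 (HSA [2]).** Given queries $q_i$, keys $k_j$, values $v_j$, position terms $e_{AB}$ and an inverse temperature $\beta$, put $s_{AB}=\beta\,\bar q_A^{\top}\bar k_B+e_{AB}$ for siblings $A,B$. Set $F=-\infty$ at the leaves, and

$$r(A)=\log\sum_{B\in sib(A)}|B|e^{s_{AB}},\qquad G(A)=\log\big(e^{F(A)}+e^{r(A)}\big),\qquad F(A)=\sum_{B\in chd(A)}\frac{|B|}{|A|}G(B).\tag{2}$$

The HSA matrix $\hat\Theta$ is (1) with $\mu(A)=e^{F(A)-G(A)}$ and $\pi_{AB}=|B|e^{s_{AB}-G(A)}$. The outputs are $y_i=\sum_j\hat\theta_{ij}v_j$.

Up to an additive constant, $-F$ is the energy $\phi$ of [2]. The flat Softmax matrix has zero diagonal and $\theta^f_{ij}\propto\exp(\beta q_i^\top k_j+e_{AB})$, where $A\ni i$ and $B\ni j$ are siblings. Theorem 3.2 of [2] states that $\hat\Theta$ minimizes

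$$\mathcal K(\Theta)=\sum_iD_{KL}(\theta_{i,\cdot}\,\|\,\theta^f_{i,\cdot})\quad\text{over }\Theta\in\mathcal B .$$

**Definition 2.2 (Scalar head).** A *scalar head* with *costs* $w\in\mathbb R^N$ has $q_i=1$, $k_j=-w_j$ and $e_{AB}=0$.

In [2], queries and keys in $\mathbb R^d$ pass through LayerNorm, and the scale is $1/\sqrt d$. Scalar heads with $w\in\{0,1\}^N$ occur in that setting. Take $u\in\{\pm1\}^d$ with zero sum, $q_i=u$ and $k_j=(1-2w_j)u$. The result is the scalar head with $\beta=2\sqrt d$.

All circuit classes are non-uniform. $\mathsf{TC}^0$ consists of polynomial-size threshold circuits of constant depth, and $\mathsf{NC}^1\supseteq\mathsf{TC}^0$ consists of fan-in two circuits of depth $O(\log N)$. Dimensions and numerical inputs are polynomially bounded, and each input number has $O(\log N)$ bits. A real-valued map *lies in* a class if, for every constant $a$, circuits of that class compute it to within $N^{-a}$. A *projection* is a map from bit strings to vectors in which each coordinate depends on at most one bit.

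## 3 The Parallel Complexity of HSA

We first check that neither Softmax nor the block constraint is an obstacle to parallelism. We then show that the recursion (2) is one, first for circuits and then for pooling networks.

### 3.1 Flat Attention Revisited

**Proposition 3.1 (The opposite projection).** *On every hierarchy, both $\Theta^f$ and the minimizer of $\sum_iD_{KL}(\theta^f_{i,\cdot}\,\|\,\theta_{i,\cdot})$ over $\mathcal B$ lie in $\mathsf{TC}^0$.*

*Proof.* See Appendix C.1. ∎

The statement about $\Theta^f$ is known [7, 14]. For a scalar head with binary costs and values, flat attention is especially simple: it only counts the tokens of each of the four types.

### 3.2 Evaluating Formulas with One Head

For large $\beta$, a scalar head is governed by the recursion

$$c(A)=\sum_{B\in chd(A)}\min\Big\{c(B),\ |B|\min_{C\in sib(B)}\bar w_C\Big\},\qquad c(\text{leaf})=\infty .\tag{3}$$

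The tokens of $B$ decide together whether to attend within $B$ or to its cheapest sibling. Write $z(A)=\sum_{j\in A}w_j$ for the *weight* of $A$. On the binary hierarchy, nodes are words, and for words $U,V$ of equal length (3) becomes

$$c(UV)=\min\{c(U),z(V)\}+\min\{c(V),z(U)\}.\tag{4}$$

This rule can add two numbers, and it can clip a number at a constant. Both operations are monotone and concave, yet together they suffice for all formulas. Let $\mathrm{sel}(f,g,h)$ equal $g$ if $f=1$ and $h$ if $f=0$, and encode a bit $f$ as $E_f=o+2f$ for an offset $o$. Checking the two values of $f$ gives

$$\min\{E_{\neg f}+E_g,\ 2o+2\}+\min\{E_f+E_h,\ 2o+2\}=(4o+2)+2\,\mathrm{sel}(f,g,h).\tag{5}$$

So three levels of the hierarchy simulate one gate exactly.

On a general hierarchy, the room for this simulation is measured by the *rank*, or Horton–Strahler number. A leaf has rank $0$. An internal node has the largest rank among its children, plus one if that rank occurs at least twice. The rank of a hierarchy is that of its root.

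**Theorem 3.2 (One head evaluates a formula).** *Let $f$ be computed by a depth-$m$ formula of binary AND and OR gates over literals.*

*(a) Let $L=4\cdot8^m$ and let $N\ge2L$ be a power of two. There are a projection $x\mapsto w\in\{0,1\}^N$ and fixed values $v\in\{0,1\}^N$, both $2L$-periodic, such that the scalar head on the binary hierarchy satisfies*

$$|y_i-f(x)|\le Ne^{-\beta/L}$$

*for every token $i$ in the first half of a period.*

*(b) On any hierarchy of rank at least $3m+3$, there are a projection $x\mapsto w\in[-4^{m+1},4^{m+1}]^N$, fixed values $v\in\{0,1\}^N$ and a token $i$ such that the scalar head satisfies $|y_i-f(x)|\le Ne^{-\beta/N}$.*

*Proof.* See Appendix C.2. ∎

Balanced hierarchies have rank $\Omega(\log N)$, so this yields hardness on all of them. There is also a matching upper bound.

**Theorem 3.3 (The completeness of HSA).**

*(a) On hierarchies of depth $O(\log N)$, with any branching, HSA lies in $\mathsf{NC}^1$.*

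*(b) On every balanced family, approximating one output of a scalar head to within $1/4$ is $\mathsf{NC}^1$-hard under projections. On the binary hierarchy this holds for binary costs and values and $\beta=N^\epsilon$, for any fixed $\epsilon>0$.*

*(c) In the latter setting, finding any $\Theta\in\mathcal B$ with $\mathcal K(\Theta)\le\min_{\mathcal B}\mathcal K+N^{1+\epsilon/2}$ is $\mathsf{NC}^1$-hard under $\mathsf{TC}^0$ reductions.*

*Proof.* See Appendix C.3. ∎

By part (c), an approximate solver does not escape the hardness, even if it may lose $N^{\epsilon/2}$ nats per row. Together with Proposition 3.1, this identifies the objective $\mathcal K$ as the cause.

### 3.3 Counting the Pooling Rounds

Theorem 3.3 rules out constant depth only if $\mathsf{TC}^0\ne\mathsf{NC}^1$. For the operations from which efficient attention mechanisms are usually built, no assumption is needed.

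**Definition 3.4 (Pooling network).** A *pooling network of width $\omega$* runs in rounds on the binary hierarchy. In each round:

1. Every token sends, to each node containing it, a vector of $\omega$ integers of absolute value below $2^\omega$.
2. Every node adds the vectors it receives.
3. At every height, each token reads the sums at its own ancestor and at the $\omega$ nearest nodes on either side.

A token's messages and final output are arbitrary deterministic functions of its position, its input and everything it has read.

With fixed-point summands, a layer of sliding-window attention, linear attention [11], H-Transformer-1D [19] or fast multipole attention [10] takes $O(1)$ rounds, when $\omega$ covers its feature dimension, precision and window size. The feed-forward networks may be arbitrarily large.

**Theorem 3.5 (The round complexity of HSA).** *Fix $0<\epsilon\le K$. Let $N^\epsilon\le\beta\le N^K$ and $C\log N\le\omega\le N$, where $C$ is a sufficiently large constant. The least number of rounds in which a pooling network of width $\omega$ approximates the outputs of the scalar head to within $1/4$, for all $w,v\in\{0,1\}^N$, is*

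$$\Theta\!\left(\frac{\log N}{\log\omega}\right).$$

*Proof.* See Appendix C.4. ∎

At polylogarithmic width, the level-by-level schedule of [2] is therefore optimal in this model up to a factor $O(\log\log N)$. A constant number of layers of any of the mechanisms listed above needs width $N^{\Omega(1)}$ to imitate one scalar head.

## 4 Expressivity Results

We now turn from one head to a whole network. An *HSA transformer* adds a position embedding to each token embedding and then applies a constant number of layers. A layer runs several HSA heads with affine query, key and value maps. It then applies a constant-depth ReLU network to each token's old state and head outputs.

The *size* is the number of parameters in the layers. Parameters may depend on $N$, and both the size and their magnitudes are polynomially bounded. The transformer recognizes a language if a designated output coordinate is at least $2/3$ on members and at most $1/3$ on non-members.

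### 4.1 Formal Languages

**Theorem 4.1 (The power of HSA transformers).** *On every balanced family of hierarchies, HSA transformers recognize exactly the languages in $\mathsf{NC}^1$. With Softmax attention in place of HSA, they recognize only languages in $\mathsf{TC}^0$.*

*Proof.* See Appendix C.5. ∎

### 4.2 State Tracking at Nearly Linear Cost

The transformers of Theorem 4.1 may be so wide that the savings of HSA disappear. For finite automata, nearly all of the savings can be kept.

**Theorem 4.2 (State tracking).** *For every regular language and every $\delta\in(0,1)$, an HSA transformer on the binary hierarchy recognizes the language with $O(1/\delta)$ layers, size $O(N^\delta)$ and $O(N^{1+\delta})$ arithmetic operations.*

*Proof.* See Appendix C.6. ∎

This includes the word problem of the group $S_5$, which is $\mathsf{NC}^1$-complete [5]. The transformer reads the word itself, with no chain of thought and no polynomial padding.

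## 5 Conclusions

The bottom-up pass of HSA is inherent in the optimization problem that defines it. On balanced hierarchies that problem is $\mathsf{NC}^1$-complete, and solving it by subtree pooling takes $\Theta(\log N/\log\omega)$ rounds. In exchange, each HSA layer can evaluate formulas of logarithmic depth. Two questions remain open: whether HSA stays in $\mathsf{NC}^1$ on hierarchies of arbitrary depth, and whether training finds weights that use this capacity.

## Appendix A: Notations

| Notation | Description |
|---|---|
| $N,\ D,\ R$ | Number of tokens, depth and root of the hierarchy |
| $\mathcal B,\ \mathcal K$ | Block-constrained matrices and the total KL-divergence |
| $F(A),\ r(A)$ | Log-weights of attending inside $A$ and to its siblings |
| $\mu(A)$ | Probability of attending inside $A$, given attention inside $pa(A)$ |
| $w_j,\ z(A)$ | Cost of token $j$ and weight of node $A$ |
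| $c(A)$ | Optimal cost of node $A$, defined by (3) |
| $\beta,\ \omega$ | Inverse temperature and pooling width |

## Appendix B: Related Work

**Hierarchical attention.** HSA, its optimality and its dynamic program are due to [2]. Related variational block approximations appear in [3]. The mechanisms of [10, 19] also pool over subtrees, but they normalize each row separately and involve no recursion like (2). We know of no earlier lower bound on the parallel complexity of HSA.

**Sequence models beyond $\mathsf{TC}^0$.** With logarithmically many layers, Softmax transformers simulate automata [12], and looped transformers evaluate formulas [9]. At constant depth, the closest results concern linear RNNs [8, 13] and PaTH attention [18]. In particular, [13] proves that permutation-diagonal linear RNNs are $\mathsf{NC}^1$-complete and diagonal-plus-low-rank ones are $\mathsf{PNC}^1$-complete. These architectures are built to multiply non-commuting matrices, and the linear RNNs track state at smaller width than Theorem 4.2 achieves. Our hard head has rank-one logits, ignores the order of siblings, and is defined solely as an approximation of Softmax attention.

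**Hard recursions on trees.** Nearest in spirit is [15], which proves $\mathsf{NC}^1$-completeness for the posteriors computed by belief propagation in broadcast models. Recursion (3) is an instance of the classical backward induction for optimal stopping and tree pruning.

**Techniques.** Carrying a function together with its negation is the standard dual-rail encoding. Theorem 3.5 uses round-by-round fixing of messages, an idea from communication complexity [16]; [6] uses indistinguishable inputs to prove lower bounds for decoder-only transformers. Lemma C.3 is an application of signed-digit on-line arithmetic [4, 17], and we claim no novelty for it. Splitting a product into blocks of length $N^\delta$, as in Theorem 4.2, follows [1].

## Appendix C: Proofs

We use three elementary facts.

**(F1)** Iterated addition and maximum are in $\mathsf{TC}^0$ [7, Theorem 2], as is every function of $O(\log N)$ bits, by table lookup. Hence so are products, exponentials of non-positive numbers, and log-sum-exp of polynomially many numbers.

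**(F2)** If every $s_{AB}$ moves by at most $\eta$, then so does every finite $r$, $F$ and $G$, by induction in (2). Each off-diagonal $\log\hat\theta_{ij}$ then moves by at most $2D\eta$. So $O(\log N)$-bit rounding suffices for inverse-polynomial accuracy.

**(F3)** HSA satisfies $\mu(A)\le e^{F(A)-r(A)}$ and $1-\mu(A)\le e^{r(A)-F(A)}$.

### C.1 Proposition 3.1: The Opposite Projection

By (F1), each $\log\theta^f_{ij}$ with $i\neq j$ is in $\mathsf{TC}^0$. So is the logarithm of every nonzero block sum $M(A,B)=\sum_{i\in A,\,j\in B}\theta^f_{ij}$. By (1), the minimizer maximizes

$$\sum_{A\ne R}\Big[M(A,A)\log\mu(A)+\sum_{B\in sib(A)}M(A,B)\log\pi_{AB}\Big].$$

Gibbs' inequality gives $\mu(A)=M(A,A)/M(A,pa(A))$ and $\pi_{AB}=M(A,B)/M(A,pa(A))$. Thus $\log\theta_{ij}$ is a signed sum of $O(N)$ terms that can be computed in parallel. ∎

### C.2 Theorem 3.2: One Head Evaluates a Formula

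**Lemma C.1 (The zero-temperature limit).** *Consider a scalar head and an internal node $A$. Then $c(A)$ is the minimum of $\sum_{i,j\in A}\theta_{ij}w_j$ over the block-constrained matrices of the subtree $A$. Moreover,*

$$c(A)\le z(A),\qquad 0\le F(A)+\beta\,c(A)/|A|\le\log|A| .\tag{6}$$

*Proof.* By (1), the rows in a child $B$ form a convex combination of a block-constrained matrix on $B$ and of uniform rows on the siblings of $B$. These choices are independent across children. Minimizing a linear function over them gives (3). The matrix whose off-diagonal entries all equal $1/(|A|-1)$ has value $z(A)$.

Let $|B|\gamma_B$ be the term of $B$ in (3). By induction, $e^{-\beta\gamma_B}\le e^{G(B)}\le|A|e^{-\beta\gamma_B}$. Taking logarithms and averaging over the children proves (6). ∎

On the binary hierarchy, call $1^t0^{L-t}$ a *pad* if $L\ge4$ is a power of two and $t\le L/2$. Its second half has weight and cost zero, so (4) shows that a pad has cost zero. From (4) and $c\le z$ we get two rules.

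- **Sum.** A concatenation of $2^a$ words of equal length (at least two) and equal weight has cost equal to the sum of their costs.
- **Clip.** If $Y$ is a pad of weight $t$ with the same length as $X$, then $c(XY)=\min\{c(X),t\}$.

**Lemma C.2 (Reading the cost).** *Let $X$ be a binary word of length $L$, and let $Y$ be a pad of length $L$ and weight $t\ne c(X)$. Suppose that $w$ is a concatenation of blocks of length $2L$ and equal weight, each satisfying $c\le z-2$, and that one block is $XY$. Let the values be $0$ on $X$, $1$ on $Y$, and in $[0,1]$ elsewhere. Then for $i\in X$,*

$$\big|y_i-\mathbf 1[c(X)>t]\big|\le Ne^{-\beta/L}.$$

*Proof.* Let $P\ne R$ contain $XY$. Its sibling has the same weight, so $r(P)=\log|P|-\beta z(P)/|P|$. The sum rule gives $c(P)\le z(P)-|P|/L$. By (6) and (F3), $1-\mu(P)\le|P|e^{-\beta/L}$.

Next, $r(X)=\log L-\beta t/L$, and $c(X)$ is an integer. If $c(X)<t$, then (6) and (F3) give $1-\mu(X)\le Le^{-\beta/L}$. If $c(X)>t$, they give $\mu(X)\le e^{-\beta/L}$.

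The mass of row $i$ outside $X$ in the first case, or outside $Y$ in the second, is therefore at most $(L+2L+\dots+N/2)e^{-\beta/L}$. ∎

Let $\mathcal F_0$ consist of the literals and constants, and let $\mathcal F_{m+1}=\{\mathrm{sel}(f,g,h):f,g,h\in\mathcal F_m\}$. Each class is closed under negation, since $\neg\,\mathrm{sel}(f,g,h)=\mathrm{sel}(f,\neg g,\neg h)$. The identities

$$f=\mathrm{sel}(1,f,f),\qquad f\wedge g=\mathrm{sel}(f,g,0),\qquad f\vee g=\mathrm{sel}(f,1,g)$$

show that $\mathcal F_m$ contains all formulas of depth at most $m$.

**Proof of (a).** For $f\in\mathcal F_m$ we construct a projection $X_f(x)$ onto words of length $L_m=4\cdot8^m$ with

$$z(X_f)=z_m\le L_m/2,\qquad c(X_f)=o_m+2f(x),$$

where $z_m$ and $o_m$ depend only on $m$. Taking $f=1$, these properties imply $o_m+2\le z_m$.

For $m=0$, let $X_f=1\,(\neg f)\,f\,0$. Since $c(1100)=0$ and $c(1010)=2$, we have $o_0=0$ and $z_0=2$.

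For the induction step, let $Y$ be the pad of length $2L_m$ and weight $2o_m+2\le L_m$. Put

$$X_{\mathrm{sel}(f,g,h)}=X_{\neg f}\,X_g\,Y\ X_f\,X_h\,Y .$$

The two halves have equal weight, and at most half of the symbols are ones. The sum rule, the clip rule and (5) give the required cost, with $o_{m+1}=4o_m+2$.

Finally, let $Y'$ be the pad of length $L_m$ and weight $o_m+1$. Let $w$ repeat $X_fY'$, and let $v$ repeat $0^{L_m}1^{L_m}$. We have $c(X_fY')\le z(Y')\le z(X_fY')-2$, so Lemma C.2 applies to every period. ∎

**Proof of (b).** Call a function $E(x)$ *realizable at rank $\rho\geq1$* if every node $A$ of rank at least $\rho$ admits a projection $x\mapsto w|_A$ with $z(A)=0$ and $c(A)=E(x)$. By (6), such an $E$ is non-positive. Zero costs realize $E=0$ at rank $1$.

A realization on a descendant of $A$ extends to $A$ by zero costs, because all sibling means along the path vanish and $\min\{E,0\}=E$. A node of rank at least $\rho+1$ has a descendant, possibly itself, with two children of rank at least $\rho$. Working at that descendant, which we again call $A$, gives two rules for passing from rank $\rho$ to rank $\rho+1$.

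*Sum.* Realize $E$ and $E'$ on the two children, and use zero costs elsewhere. Then (3) gives $c(A)=E+E'$.

*Clip at $t\le0$.* Realize $E$ on one of the two children, $B$. Give every token of $A\setminus B$ the cost $a=t/|B|$. The term of $B$ in (3) is $\min\{E,t\}$. Any other child $C$ contributes $a|C|$: no sibling has mean below $a$, and either $C$ is internal with $c(C)=a|C|$, or $C$ is a leaf with a sibling of mean $a$. Hence $c(A)=\min\{E,t\}+z(A)$. Subtracting the mean from all costs in $A$ lowers both $c(A)$ and $z(A)$ by $z(A)$, which realizes $\min\{E,t\}$. The subtracted mean depends only on $t$ and the tree, and $\|w\|_\infty$ grows by at most $|t|$.

For $f\in\mathcal F_0$, clipping $0$ at $t=2f(x)-2$ realizes $-2+2f$ at rank $2$. All later thresholds are constants, so the costs remain a projection. By (5), for $f\in\mathcal F_m$ the function $o_m+2f$ is realizable at rank $3m+2$, where now $o_0=-2$ and $o_{m+1}=4o_m+2$. Since $-2\cdot4^m\le o_m\le-2$, the thresholds $2o_m+2$ are negative, and the costs are at most $2\cdot4^m$ in absolute value.

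At rank $3m+3$, clip once more at $t=o_m+1$, and call the clipped child $X$. Use values $0$ on $X$ and $1$ elsewhere. For $i\in X$,

$$y_i=1-\prod_{X\subseteq P\ne R}\mu(P).$$

If $f(x)=1$, then (6) and (F3) give $\mu(X)\le|X|e^{-\beta/N}$, as required.

If $f(x)=0$, they give $1-\mu(P)\le(|pa(P)|-|P|)e^{-\beta/N}$ for $P=X$. The same bound holds for every larger $P$, because $c(P)\le-1$ while the siblings of $P$ have mean zero. The sum of these bounds telescopes to at most $Ne^{-\beta/N}$. ∎

### C.3 Theorem 3.3: The Completeness of HSA

Evaluating (2) one full number at a time spends more than constant depth on each level. We instead pass on each digit as soon as it is known.

**Lemma C.3 (Pipelining).** *Consider a real circuit of depth $\Delta$ whose wires carry values in $[-1,1]$ and whose gates are maps $\mathbb R^2\to\mathbb R$ that are $1$-Lipschitz in the maximum norm. Given the inputs in binary, each wire can be computed to within $2^{-p}$ by a fan-in two Boolean circuit of depth $O(\Delta+p)$.*

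*Proof.* Represent a wire $u$ by digits $a_s\in\{-3,\dots,3\}$ whose partial sums $u^{(t)}=\sum_{s=1}^ta_s2^{-s}$ satisfy $|u-u^{(t)}|\le2^{-t}$, with $u^{(0)}=0$. For an input, use its binary digits multiplied by its sign.

For a gate $u=g(u_1,u_2)$ and $t\ge1$, let $u^{(t)}$ be $g(u_1^{(t+1)},u_2^{(t+1)})$ rounded to the nearest multiple of $2^{-t}$. The error is at most $2^{-t-1}+2^{-t-1}$. Hence $a_t=2^t(u^{(t)}-u^{(t-1)})$ is an integer with $|a_t|\le3$. It is a function of the first $t+1$ digit pairs of $(u_1,u_2)$.

There is a constant $\kappa$ with the following property. If the $s$-th digit pair is available at depth $\tau+\kappa s$ for every $s$, then any digit-valued function of the first $t$ pairs is computable at depth $\tau+\kappa(t+1)$. Indeed, by induction, its restrictions to the $49$ values of the last pair are all available at depth $\tau+\kappa t$. The last pair then selects among them in constant depth.

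By induction over the circuit, digit $t$ of a wire at level $\ell$ is available at depth $\kappa(t+2\ell)$. ∎

**Proof of (a).** Compute all $r(A)$ in $\mathsf{TC}^0$ by (F1). By Kraft's inequality, the average defining $F(A)$ can be written as a binary tree of convex combinations in which child $B$ has depth at most $\lceil\log_2(|A|/|B|)\rceil$. Along a path of the hierarchy, these depths add up to at most $\log_2N+D$.

Thus (2) is a circuit of depth at most $\log_2N+2D$ whose gates are convex combinations and two-argument log-sum-exp. Both are $1$-Lipschitz in the maximum norm, and they remain so when all wires are divided by a common polynomial bound. Lemma C.3 with $p=O(\log N)$ gives all $F(A)$ and $G(A)$ in depth $O(\log N)$, and hence in polynomial size. The weights and outputs follow from (1), (F1) and (F2). ∎

**Proof of (b).** A language in $\mathsf{NC}^1$ has formulas of depth $m=O(\log n)$ on inputs of length $n$. On the binary hierarchy, apply Theorem 3.2(a) with $N$ a large enough polynomial in $n$ that $Ne^{-N^\epsilon/L}\le1/8$.

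For a balanced family, let the branching be at most $b$, let $D\le K\log N$ with $K\ge1$, and let $\rho$ be the rank. At each node, designate one child of largest rank. Any step to another child lowers the rank, so a root-to-leaf path makes at most $\rho$ such steps, and these steps determine the leaf. With $\lambda=1/(2Kb)$,

$$N\le\sum_{j\le\rho}\binom Djb^j\le\lambda^{-\rho}(1+b\lambda)^D\le(2Kb)^\rho\sqrt N .$$

Hence $\rho=\Omega(\log N)$. Apply Theorem 3.2(b) with $N$ polynomial in $n$ and $\beta=N\log(16N)$, and round the costs using (F2). ∎

**Proof of (c).** Let $w$ repeat the word $X_f$ from the proof of Theorem 3.2(a), and take $N$ large with $L\le N^{\epsilon/3}$. The sum rule gives $c(R)=(N/L)(o_m+2f(x))$.

Up to a term independent of $\Theta$, the objective $\mathcal K(\Theta)$ equals $\beta\sum_{ij}\theta_{ij}w_j$ minus the total entropy of the rows. That entropy lies in $[0,N\log N]$. Comparing $\Theta$ with the minimizer in Lemma C.1 yields

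$$0\le\frac1N\sum_{ij}\theta_{ij}w_j-\frac{o_m+2f(x)}L\le\frac{N^{\epsilon/2}+\log N}{N^\epsilon}\le\frac1L .$$

One weighted sum and one comparison therefore recover $f(x)$. ∎

### C.4 Theorem 3.5: The Round Complexity of HSA

**The upper bound.** One round pools $w$ and $v$. Each token then knows $r(A)$ and the mean value of the sibling of $A$, for each of its ancestors $A\neq R$. In particular it knows $G$ at its own leaf.

Suppose that the tokens know $G$ on their ancestors up to height $t$, and let $a=\lfloor\log_2\omega\rfloor-1$. A node $P$ at height $\min\{t+a,D\}$ has fewer than $\omega$ descendants of height at least $t$, counting itself. Assign each of them one coordinate of the vector pooled at $P$. The first token of that descendant writes $G$ there if the height is $t$, and $r$ otherwise. Every token of $P$ can now evaluate (2) up to $P$.

After $O(\log N/\log\omega)$ rounds, each token computes its output from (1). Every step of (2) is $1$-Lipschitz, so $O(\log N)$ bits per coordinate suffice.

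**The layout for the lower bound.** Suppose that the network has $T$ rounds. Let $n$ be the power of two in $(6\omega^3,12\omega^3]$.

We define *blocks* of stages $0,\dots,T+1$. Each stage-$\ell$ block will be allowed two words, indexed by a bit. Both have length $L_\ell$ and weight $z_\ell\le L_\ell/2$, and the cost is $o_\ell$ plus twice the bit. At stage $0$ the words are $1100$ and $1010$.

A stage-$(\ell+1)$ block is assembled in three steps.

1. A *cell* consists of two stage-$\ell$ blocks followed by a pad of length $2L_\ell$ and weight $2o_\ell+2$.
2. The *core* consists of $n$ cells followed by a pad of length $4nL_\ell$ and weight $2no_\ell+n+2$.
3. The core is surrounded by pads of its own length and weight, at least $\omega$ on each side. The total number of pieces is a power of two that is at most $4\omega$.

All these pads are valid because $o_\ell+2\le z_\ell\le L_\ell/2$. Also $L_{\ell+1}\le384\,\omega^4L_\ell$.

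Let $\xi,\zeta\in\{0,1\}^n$ list the bits of the first and second blocks of the cells, and let $|\cdot|$ denote Hamming weight. By the sum and clip rules, the new block has cost

$$2no_\ell+\min\{2|\xi\vee\zeta|,\ n+2\}.$$

Its two words will have the bit patterns $(\xi,\xi)$ and $(\xi',\xi)$, for some $\xi\ne\xi'$ of Hamming weight $n/2$. Whichever pair is chosen, their costs are $o_{\ell+1}=2no_\ell+n$ and $o_{\ell+1}+2$. All pads can therefore be fixed before the network is examined.

The full input begins with one stage-$(T+1)$ block $X$ and a pad $Y$ of the same length and weight $o_{T+1}+1$. The rest consists of pads with the length and weight of $XY$. The values are $1$ on $Y$ and $0$ elsewhere.

**The induction.** For $\ell\le T$, we choose the words of the stage-$\ell$ blocks so that the following holds as their bits vary freely:

> After $\ell$ rounds, the knowledge of a token in a stage-$\ell$ block depends only on that block's bit. The knowledge of every other token is constant.

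This is clear for $\ell=0$. Assume it for some $\ell<T$, and consider one core in round $\ell+1$. Each message depends on at most one block's bit. So the total that the core's tokens contribute to the nodes containing the core has the form $\sigma(\xi)+\sigma'(\zeta)$, where $\sigma(\xi)$ is the contribution of the first blocks of the cells.

There are at most $\log_2N\le\omega$ such nodes. Each receives $\omega$ integers of absolute value below $N2^\omega\le2^{2\omega}$. Hence $\sigma$ takes at most

$$2^{3\omega^3}<2^{n/2}\le\binom n{n/2}$$

values. Choose $\xi\ne\xi'$ of Hamming weight $n/2$ with $\sigma(\xi)=\sigma(\xi')$, and use them to define the two words of this block. Do the same separately for each core.

In round $\ell+1$, the sum at a node is now constant unless the node lies strictly inside a core. In that case the sum depends only on the bit of the enclosing stage-$(\ell+1)$ block. The surrounding pads ensure that only tokens of that block can read it. This proves the statement for $\ell+1$.

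**The conclusion.** The first token of $X$ lies in no stage-$T$ block, so the network gives it the same output for both words of $X$. Suppose that

$$4\,(384\,\omega^4)^{T+1}\le\min\{N/2,\ \beta/\log(8N)\}.$$

Then the layout fits, and Lemma C.2 shows that the true output is at most $1/8$ for one word and at least $7/8$ for the other. No number is within $1/4$ of both. So the inequality fails, and $T+1=\Omega(\log N/\log\omega)$. At least one round is clearly needed, so $T=\Omega(\log N/\log\omega)$. ∎

### C.5 Theorem 4.1: The Power of HSA Transformers

All activations are polynomially bounded, and by (F2) each layer amplifies errors by at most a polynomial factor. It therefore suffices to evaluate each of the constantly many layers to inverse-polynomial accuracy. Theorem 3.3(a) does this in $\mathsf{NC}^1$ for HSA, and Proposition 3.1 does it in $\mathsf{TC}^0$ for Softmax attention.

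For the converse, use one-hot position embeddings. When all logits vanish, (2) gives $F(A)=\log(|A|-1)$, and HSA is uniform on the other $N-1$ tokens. Then $(N-1)y_i+v_i=\sum_jv_j$. A layer can thus broadcast bits that different tokens hold in different coordinates. We first broadcast the whole input.

Take a polynomial-size circuit of depth $O(\log N)$ for the language. The hierarchy has rank $\rho=\Omega(\log N)$, so the circuit splits into $O(1)$ slabs of depth $m=\lfloor(\rho-3)/3\rfloor$. Suppose that every token knows all gate values below a slab. Each gate of the slab is a formula of depth at most $m$ in these values. Assign it one head from Theorem 3.2(b), with $\beta=N\log(8N)$.

The cost of token $j$ in that head has the form $a_j+b_jx_{\iota(j)}$, where $x_{\iota(j)}$ is a known bit. If $p$ is the token's one-hot position, a ReLU network computes this cost as

$$\sum_j\big[a_jp_j+b_j\,\mathrm{ReLU}(p_j+x_{\iota(j)}-1)\big].$$

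At the designated token, $\mathrm{ReLU}(2y-\tfrac12)-\mathrm{ReLU}(2y-\tfrac32)$ is the exact value of the gate. A further layer broadcasts these values. Each slab thus takes $O(1)$ layers. ∎

### C.6 Theorem 4.2: State Tracking

Let the position embedding consist of the $D=\log_2N$ binary digits of the position.

**Confining a head.** Call the nodes at a chosen height $t\ge1$ *windows*. Take a scalar head with binary costs. Subtract from its logits $\Lambda$ times the Hamming distance between the leading $D-t$ digits of the two positions. This needs $O(D)$ extra query and key coordinates.

Logits within a window are unchanged. We have $F\ge-\beta$ at every internal node, while $r(P)\le\log|P|-\Lambda$ at heights $t$ and above. By (F3), at most $Ne^{\beta-\Lambda}$ of each row's mass leaves its window. By (1), the remaining weights are proportional to those of HSA on the window alone.

So with $\Lambda=\beta+O(\log N)$, the head runs independently in all windows, up to any inverse-polynomial error. With zero costs, it supplies window sums as in C.5.

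**The construction.** Let $\mathcal M$ be the transition monoid of an automaton for the language, with elements encoded one-hot. Unused positions hold the identity. There is a constant $\kappa\ge1$ such that each bit of a product of at most $2^a$ elements has a formula of depth $m=\kappa a$. Put $H=3m+3$, so that $2^H$ is the period in Theorem 3.2(a). We will choose $a$ with $H\le D$.

Suppose that each token knows the product over its ancestor at height $\ell a$. Use windows of height $\min\{D,\ell a+H\}$. Each contains at most $2^H$ nodes of height $\ell a$ and at least $2^H$ tokens. Three steps advance $\ell$ by one.

1. Each token places its known product in the slot given by its ancestor's position in the window. A window sum, rescaled and rounded, gives every token the list of all these products.
2. The products over the window's nodes at height $\min\{D,(\ell+1)a\}$ consist of at most $2^H|\mathcal M|$ bits. Each is a depth-$m$ formula in the list. Evaluate each with one confined head from Theorem 3.2(a), using $\beta=2^H\log(16N)$.
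3. The tokens in the first half of each period round these outputs. A window sum shares them, and every token keeps the product for its own ancestor.

Each cost in step 2 is selected by $H$ position digits from the bits of the list, their negations and the constants. All token-wise operations therefore have constant-depth ReLU networks of size $2^{O(a)}\,\mathrm{polylog}\,N$.

After $O(D/a)$ layers, every token knows the product of the whole word, which decides membership. Take $a=\lfloor\gamma\delta D\rfloor$ for a sufficiently small constant $\gamma$ depending on $\mathcal M$. This gives $O(1/\delta)$ layers and size $O(N^\delta)$. The dynamic program of [2] uses $O(N)$ vector operations per head on the binary hierarchy, which gives the operation count. ∎

## Appendix D: Limitations

Our results are worst-case statements about representation. We ran no experiments and make no claim about learning. The transformers of Section 4 are non-uniform, and their separation from Softmax transformers assumes $\mathsf{TC}^0\ne\mathsf{NC}^1$. Theorem 3.5 is unconditional, but it concerns deterministic pooling networks and does not cover dense Softmax attention.

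The hardness needs a depth that grows with $N$. With a fixed number of levels, as in the experiments of [2], HSA is in $\mathsf{TC}^0$ by (F1).

The hardness also uses a logit scale of $N^\epsilon$, which under the normalization of [2] means a head dimension of order $N^{2\epsilon}$. If instead $|s_{AB}|\le S$ on the binary hierarchy, then $\partial G(A)/\partial F(A)=\mu(A)\le(1+e^{-2S})^{-1}$, so for fixed $S$ the influence of distant levels decays geometrically. We have not determined the smallest scale at which hardness appears.
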